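# Heterogeneous Autoregressive Modeling with Low Tucker Ranks under Finite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Realized volatilities are heavy-tailed and highly persistent, whereas the theory of the multilinear low-rank heterogeneous autoregressive (HAR) model assumes sub-Gaussian errors and deteriorates polynomially with persistence. This paper studies a trimmed least squares tournament for this model, with known ranks and i.i.d. centered errors having only a finite, nonsingular covariance matrix. For a stable model with $d$ parameters, and given a bound of the right order on the autoregressive polynomial, the estimator attains the sub-Gaussian rate $\sqrt{d/T}$ with probability $1-e^{-d}$. The sample size $T$ need only exceed $d$ times a constant determined by the error law, whatever the lag order and the mixing time. Heavier trimming, with a proportionally larger sample, reduces the dependence on the spectral condition number to a logarithm. For a process started at zero, unit roots are covered at the cost of further factors involving the predictor rank, the error law and $\log T$. Under the same moment assumption, ordinary least squares can lose a factor of order $d$ in squared error. The results are statistical, and no efficient algorithm is claimed.

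**Key words and phrases:** Heavy tail, Heterogeneous autoregressive model, High-dimensional time series, Trimmed mean, Tucker decomposition, Unit root.

## 1. Introduction

The heterogeneous autoregressive (HAR) model of Corsi (2009) is a standard tool for forecasting realized volatility. Its vector version for $N$ assets has of order $N^2$ parameters, which has motivated index restrictions (Cubadda et al., 2017) and, for general vector autoregressions, Tucker decompositions (Wang et al., 2022). Yuan et al. (in press) arranged $SQ$ lags into $S$ calendar cycles of length $Q$, and imposed low multilinear ranks on the resulting fourth-order tensor $\mathcal A$. Their main theorem states that the ordinary least squares (OLS) estimator satisfies

$$
\|\widehat{\mathcal A}_{\rm OLS}-\mathcal A\|_{\rm F}^2\lesssim \kappa^4\,\frac{\sigma^2}{\kappa_L}\,\frac{\kappa_U}{\kappa_L}\,\frac dT
\qquad\text{if}\qquad
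T\gtrsim\max(\kappa^2,\kappa^4)\Big(\frac{\kappa_U}{\kappa_L}\Big)^2d, \tag{1.1}
$$

with failure probability exponentially small in the number of parameters $d$. Here $\sigma^2$ is the largest eigenvalue of the error covariance, and $\kappa_L,\kappa_U$ bound the spectrum of the process. The standardized errors must have independent $\kappa^2$-sub-Gaussian entries.

Two features of volatility data are at odds with (1.1). The first is heavy tails, which Yuan et al. (in press) name as their first open problem. For a fixed lag order, Wang and Tsay (2023) obtained nearly sub-Gaussian rates under four moments and slower rates under fewer, over a class of mixing processes wider than ours. Yang and Shin (2026) bounded the OLS error of a stable unstructured system by $T^{-1/2+1/p}$ under $p>2$ moments, up to factors that are polynomial in the dimension and in the inverse failure probability. Kanakeri and Mitra (2025) need only two moments, but use many independent trajectories. Chen et al. (2026) fitted Tucker autoregressions with robust losses and analyzed the convergence of their algorithm.

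The second feature is persistence, since $\kappa_U$ diverges as a root approaches the unit circle. Simchowitz et al. (2018) avoided mixing arguments for first-order systems, and Ziemann et al. (2024) confined the effect of mixing to a burn-in period. For long lags, the closest work is Yüksel et al. (2025). They constrain the operator norm of the fitted filter, and obtain rates for unstructured or lagwise low-rank coefficients with polylogarithmic factors in the condition number, the dimensions and $T$. These three papers assume light tails.

This paper handles heavy tails, persistence and long lags together. Under finite variance, Theorem 1 gives the error bound in (1.1) for a new estimator, without the factor $\kappa^4$, and with no condition number in the sample size requirement. With heavier trimming, the factor $\kappa_U/\kappa_L$ in the error bound becomes $\log(e\kappa_U/\kappa_L)$, and this logarithm then also enters the sample size. The estimator uses a bound on the autoregressive polynomial, which Corollary 1 dispenses with at the price of a worse dependence on $\kappa_U/\kappa_L$. Theorem 2 drops stability for a process started at zero. Theorem 3 shows that OLS does not have these properties and that the order $d/T$ is optimal.

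The main difficulty is that one extreme error contaminates the regressors for a long time, so blocking would cost a factor of the lag order or the mixing time. We instead decouple by a random partition of time, and condition the partition so that it leaves the extreme errors untouched. Uniformity over the Tucker class comes from counting dimensions of spaces of polynomials.

Several ingredients are borrowed. Estimation by pairwise comparisons follows Birgé (2006) and Lugosi and Mendelson (2020), and trimmed sums were used for independent data by Lugosi and Mendelson (2021) and Oliveira and Resende (2023). The constraint on the filter follows Yüksel et al. (2025). The proofs use the influence function of Catoni (2012), averaging under a change of measure as in Catoni and Giulini (2017), decoupling by selectors (Bourgain and Tzafriri, 1987), and the Fourier approach to small balls (Esseen, 1966). The dimension counts are in the spirit of Rónyai et al. (2001), Barvinok (2002) and Alon (2009).

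Section 2 describes the model, Section 3 gives the estimator and its properties, and Section 4 concludes. All proofs are in the Supplementary Material that follows. Throughout, $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ are the Euclidean, operator and Frobenius norms, and $[T]=\{1,\dots,T\}$. The letters $C,c$ denote positive absolute constants that may change between occurrences. As a hypothesis, $a\gtrsim b$ means $a\ge Cb$ for a sufficiently large $C$.

## 2. Multilinear low-rank tensor HAR models

Let $P=SQ$. We observe $\mathbf y_{1-P},\dots,\mathbf y_T\in\mathbb R^N$ from

$$
\mathbf y_n=\sum_{j=1}^P\mathbf A_j\mathbf y_{n-j}+\boldsymbol\varepsilon_n=\mathcal A_{(1)}\mathbf x_n+\boldsymbol\varepsilon_n,
\qquad \mathbf x_n=(\mathbf y_{n-1}^\top,\dots,\mathbf y_{n-P}^\top)^\top. \tag{2.1}
$$

The $(s,q)$ slice of $\mathcal A\in\mathbb R^{N\times N\times S\times Q}$ is $\mathbf A_{(s-1)Q+q}$, and $\mathcal A_{(1)}=(\mathbf A_1,\dots,\mathbf A_P)$. We assume that $\mathcal A$ lies in the closed cone $\Theta$ of tensors with multilinear ranks at most $(r_1,r_2,r_3,r_4)$. These are the tensors $\mathcal G\times_1\mathbf U_1\times_2\mathbf U_2\times_3\mathbf U_3\times_4\mathbf U_4$, so $\Theta$ is the image of $\mathbb R^d$ under a polynomial map of degree five, where

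$$
d=r_1r_2r_3r_4+Nr_1+Nr_2+Sr_3+Qr_4 .
$$

The case $S=1$ is the third-order model without calendar effects. Write $\mathcal A(z)=\mathbf I_N-\sum_j\mathbf A_jz^j$.

**Assumption 1.** $\det\mathcal A(z)\ne0$ for $|z|\le1$, and $\{\mathbf y_n\}$ is the stationary solution of (2.1).

**Assumption 2.** $\boldsymbol\varepsilon_n=\boldsymbol\Sigma_\varepsilon^{1/2}\boldsymbol\xi_n$, where $\boldsymbol\Sigma_\varepsilon$ is positive definite and the $\boldsymbol\xi_n$ are i.i.d. with mean zero and covariance $\mathbf I_N$.

The entries of $\boldsymbol\xi_n$ may be dependent, skewed or discrete. Their law enters our results only through

$$
\nu=\min\Big\{b\ge1:\ \mathbb E\min\big(\langle\mathbf a,\boldsymbol\xi_1-\boldsymbol\xi_2\rangle^2,b\big)\ge1\ \text{ for all }\|\mathbf a\|=1\Big\}.
$$

**Remark 1.** Assumption 2 implies $\nu<\infty$, because $\mathbb E(\|\boldsymbol\xi_1-\boldsymbol\xi_2\|^2-b)_+\to0$ as $b\to\infty$. If $\mathbb E\langle\mathbf a,\boldsymbol\xi_1\rangle^4\le L$ for all unit $\mathbf a$, then $\min(x,b)\ge x-x^2/(4b)$ gives $\nu\le2L$. In particular, $\nu\le C\kappa^4$ in the setting of (1.1). For a Gaussian scale mixture with a fixed mixing law, $\nu$ does not depend on $N$, even if no moment above the second exists.

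## 3. High-dimensional HAR modeling under finite variance

### 3.1 Estimation and theoretical properties

As in Basu and Michailidis (2015), let $\mu_{\min}(\mathcal A)$ and $\mu_{\max}(\mathcal A)$ be the extreme eigenvalues of $\mathcal A^*(z)\mathcal A(z)$ over $|z|=1$. Set

$$
\sigma^2=\lambda_{\max}(\boldsymbol\Sigma_\varepsilon),\qquad
\kappa_L=\frac{\lambda_{\min}(\boldsymbol\Sigma_\varepsilon)}{\mu_{\max}(\mathcal A)},\qquad
\kappa_U=\frac{\sigma^2}{\mu_{\min}(\mathcal A)}.
$$

Fix an integer $k$ with $d\le k\le T/8$. For $a\in\mathbb R^T$, let $\mathrm{TS}_k(a)$ be the sum of its entries after the $k$ largest and the $k$ smallest are deleted. The empirical scale $s(\Delta)\ge0$ of a tensor $\Delta$ is defined by

$$
s(\Delta)^2=\min_{I\subset[T],\,|I|<4k}\ \frac1{4k-|I|}\sum_{n\notin I}\|\Delta_{(1)}\mathbf x_n\|^2 .
$$

Let $\ell_n(\mathcal B)=\|\mathbf y_n-\mathcal B_{(1)}\mathbf x_n\|^2$. With $\Delta=\mathcal B'-\mathcal B$, we say that $\mathcal B'$ *beats* $\mathcal B$ if $s(\Delta)>0$ and

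$$
\mathrm{TS}_k\left(\Big(\frac{\ell_n(\mathcal B)-\ell_n(\mathcal B')}{\max\{1,\|\Delta_{(1)}\mathbf x_n\|/s(\Delta)\}}\Big)_{n\in[T]}\right)>0. \tag{3.1}
$$

The denominator downweights days of high leverage. Since $\mathrm{TS}_k$ is odd, two tensors cannot beat each other. On $\Theta_M=\{\mathcal B\in\Theta:\mu_{\max}(\mathcal B)\le M\}$, define

$$
\widehat{\mathcal A}\in\mathop{\rm argmin}_{\mathcal B\in\Theta_M}\mathrm{rad}(\mathcal B),\qquad
\mathrm{rad}(\mathcal B)=\sup\{s(\mathcal B'-\mathcal B):\mathcal B'\in\Theta_M\text{ beats }\mathcal B\}, \tag{3.2}
$$

where $\sup\emptyset=0$. A minimizer exists because $\Theta_M$ is compact and rad is a supremum of lower semicontinuous functions. The results hold for every minimizer.

We measure prediction error out of sample and in sample by

$$
\mathcal R(\Delta)=\mathrm{tr}\{\Delta_{(1)}\mathbb E(\mathbf x_1\mathbf x_1^\top)\Delta_{(1)}^\top\},\qquad
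\mathcal P_k(\Delta)=\frac1T\min_{|I|<4k}\sum_{n\notin I}\|\Delta_{(1)}\mathbf x_n\|^2 .
$$

Write $\widehat\Delta=\widehat{\mathcal A}-\mathcal A$ and $\gamma_k=1+(\kappa_U/\kappa_L)e^{-k/d}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $M\ge\mu_{\max}(\mathcal A)$, $k\ge d$ and $T\gtrsim\nu k$. With probability at least $1-e^{-k}$,*

$$
\|\widehat\Delta\|_{\rm F}^2\le C\Big(\frac{\sigma^2}{\kappa_L}+M\gamma_k\Big)\frac kT,\qquad
\mathcal P_k(\widehat\Delta)\le C\big(\sigma^2+M\kappa_Ue^{-k/d}\big)\frac kT,\qquad
\mathcal R(\widehat\Delta)\le CM\kappa_U\frac kT .
$$

*If also $T\gtrsim SQ\gamma_kk$, then the terms containing $M$ can be deleted from the first two bounds, however large $M$ is.*

To compare with (1.1), take $\mu_{\max}(\mathcal A)\le M\le C\sigma^2/\kappa_L$. This range contains every $M\ge\mu_{\max}(\mathcal A)$ of the same order as $\mu_{\max}(\mathcal A)$. With $\rho=\kappa_U/\kappa_L$, the results are as follows, up to absolute constants.

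| | Errors | Sample size | Squared estimation error |
|---|---|---|---|
| Bound (1.1) | independent sub-Gaussian entries | $\kappa^4\rho^2d$ | $\kappa^4\rho\,\sigma^2d/(\kappa_LT)$ |
| Theorem 1, $k=d$ | finite variance | $\nu d$ | $\rho\,\sigma^2d/(\kappa_LT)$ |
| Theorem 1, $k=\lceil d\log(e\rho)\rceil$ | finite variance | $\nu d\log(e\rho)$ | $\log(e\rho)\,\sigma^2d/(\kappa_LT)$ |

In each row, the in-sample prediction bound is $\kappa_L$ times the last entry. Ours omits fewer than $4k$ days, whereas that of Yuan et al. (in press) covers all days. The out-of-sample bound in Theorem 1 involves no trimming.

**Remark 2.** The factor $\nu$ in the sample size is needed. Let $N\ge2$, and let $\boldsymbol\varepsilon_n$ be $N(0,\mathbf I_N/\pi_0)$ with probability $\pi_0\le1/2$ and zero otherwise, so that $\nu\le6/\pi_0$. Let the only nonzero entry of $\mathcal A$ be $(\mathbf A_1)_{12}=\pm1/2$. For either sign, all observations vanish with probability at least $e^{-2\pi_0(T+P+1)}$. Hence an error below $1/2$ with probability $1-e^{-k}$ requires $T+P+1\ge\nu k/12$.

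When no value of $M$ is available, let $\widetilde{\mathcal A}$ minimize over $\Theta$ the coercive, lower semicontinuous criterion

$$
\mathrm{crit}(\mathcal B)=\mu_{\max}(\mathcal B)+\frac Tk\sup_{\mathcal B'\in\Theta\text{ beats }\mathcal B}\ \frac{\|\mathcal B'-\mathcal B\|_{\rm F}^2}{\max\{\mu_{\max}(\mathcal B),\mu_{\max}(\mathcal B')\}} .
$$

For $k=d$, this estimator has the same inputs as OLS, namely the data and the ranks.

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $k\ge d$ and $T\gtrsim\nu k$. Then $\|\widetilde{\mathcal A}-\mathcal A\|_{\rm F}\le C(\kappa_U/\kappa_L)\sqrt{k/T}$ with probability at least $1-e^{-k}$.*

### 3.2 Unit roots

We now drop Assumption 1. Let $\kappa_T$ be the largest eigenvalue of the covariance matrix of $(\mathbf y_1^\top,\dots,\mathbf y_T^\top)^\top$.

**Theorem 2.** *Let $\mathcal A\in\Theta_M$, let (2.1) hold for $n\ge1$ with $\mathbf y_n=0$ for $n\le0$, and let Assumption 2 hold. If $k\ge d\log(eTM\kappa_T/\sigma^2)$ and $T\ge8\max(k,SQ)$, then with probability at least $1-e^{-k}$,*

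$$
\mathcal P_k(\widehat\Delta)\le C\sigma^2\frac kT,\qquad
\|\widehat\Delta\|_{\rm F}^2\le C\nu r_2\Big(\frac{\sigma^2}{\kappa_L}+M\Big)\frac kT .
$$

For a fixed model with no root in $|z|<1$, $\kappa_T$ grows at most polynomially in $T$. Integrated and cointegrated series are therefore covered with $k$ growing like $\log T$, although $\kappa_U=\infty$ for them.

### 3.3 Lower bounds

**Theorem 3.** *(a) Let $S=Q=1$, let all ranks equal one, and let $T\ge N\ge C$, so that $d=2N+3$. There is an error law satisfying Assumption 2, with $\nu\le C$ and $\boldsymbol\Sigma_\varepsilon$ a multiple of $\mathbf I_N$, under which, for $\mathcal A=0$, the rank-constrained OLS estimator satisfies $\|\widehat{\mathcal A}_{\rm OLS}-\mathcal A\|_{\rm F}^2\ge cd^2/T$ with probability at least $1/8$.*

*(b) Suppose that some tensor in $\Theta$ has ranks exactly $(r_1,\dots,r_4)$, that $\boldsymbol\varepsilon_n\sim N(0,\mathbf I_N)$, and that $T\ge SQd$. For every estimator there is a stable $\mathcal A\in\Theta$ with $\kappa_U/\kappa_L\le9$ at which its squared Frobenius error is at least $cd/T$ with probability at least $1/4$.*

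In the setting of (a), OLS needs $T\gg N^2$ for consistency, while (3.2) needs only $T\gg N$. Part (b) is a standard application of Fano's inequality. It shows that Theorem 1 with $k=d$ is rate optimal when $\kappa_U/\kappa_L$ and $M$ are bounded.

## 4. Conclusion and discussion

Finite variance suffices for estimating the multilinear low-rank HAR model at the sub-Gaussian rate and with exponential confidence. In the stable case, the lag order enters only through the number of parameters, and persistence costs at most a logarithm.

Three questions remain. First, (3.2) is a global nonconvex problem, as is the OLS problem behind (1.1), and we have no polynomial-time algorithm for it. Second, the proofs use independence of the errors over time, so conditional heteroskedasticity is not covered. Third, we do not know whether the factor $\nu r_2$ in Theorem 2 is necessary.

## Supplementary Material

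### S.1 Auxiliary lemmas

We omit boldface from now on. For $m\ge1$, call a random variable $Z\ge0$ a *remainder of order $m$* if $\mathbb Ee^{Z/C}\le e^m$. By Hölder's and Jensen's inequalities, a sum of boundedly many remainders is a remainder, and so is $Y_+$ whenever $\mathbb Ee^Y\le e^{Cm}$.

Let $\psi(x)=\max\{-1,\min(x,1)\}$ and $\chi(x)=\log(1+x^2)$. For sequences of vectors $a=(a_n)$ and $(e_n)$, put $\|a\|^2=\sum_n\|a_n\|^2$ and

$$
\Lambda(a)=\sum_n\min(\|a_n\|^2,1),\qquad
\Phi(a)=\Big|\sum_n\psi(\langle e_n,a_n\rangle)\Big|+\sum_n\chi(\langle e_n,a_n\rangle),
$$

$$
\Upsilon(a)=\sum_n\log\Big(1+\frac{\langle e_n,a_n\rangle^2}{1+\|a_n\|^2}\Big).
$$

We use three elementary facts. First,

$$
\Phi(a+b)\le C\{\Phi(a)+\Phi(b)\}. \tag{S.1}
$$

Indeed, $\psi$ is bounded, $\psi(x+y)=\psi(x)+\psi(y)$ for $|x|,|y|\le1/2$, and $\chi(x+y)\le2\chi(x)+2\chi(y)$.

Second, if $W$ is a symmetric random variable and $x\in\mathbb R$, then

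$$
\mathbb P(|x+W|\ge|x|)\ge\tfrac12,\qquad |\psi(x)-\mathbb E\psi(x+W)|\le C\,\mathbb E\chi(x+W). \tag{S.2}
$$

The latter holds because $\psi(x+W)+\psi(x-W)=2\psi(x)$ unless one of $|x\pm W|$ exceeds one.

Third, since $1+\|w\|^2\le2(1+\|v\|^2)(1+\|w-v\|^2)$, any vectors $e,v,w,r$ satisfy

$$
\log\Big(1+\frac{\langle e,w+r\rangle^2}{1+\|v\|^2}\Big)\le4\log\Big(1+\frac{\langle e,w\rangle^2}{1+\|w\|^2}\Big)+\|w-v\|^2+2\chi(\langle e,r\rangle). \tag{S.3}
$$

**Lemma 1.** *Let $q_n(\theta)$ be finitely many independent random real polynomials of degree at most ten in $\theta\in\mathbb R^p$, and let $z\in\mathbb C$ with $|z|\le2^{-1/2}$. Suppose that either*

*(i) $q_n\ge0$ has finite mean, and $D(\theta)=\prod_n\{1+\mathbb Eq_n(\theta)\}$; or*

*(ii) $q_n$ has mean zero and finite variance, and $D(\theta)=\prod_n\{1+\mathbb Eq_n(\theta)^2\}^{1/2}$.*

*Then $\mathbb E\sup_\theta D(\theta)^{-1}\prod_n|1+zq_n(\theta)|\le e^{Cp}$.*

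*Proof.* If $g$ is a random element of a fixed $l$-dimensional space of continuous functions on $\mathbb R^p$, then

$$
\mathbb E\sup_\theta|g(\theta)|\le l\sup_\theta\mathbb E|g(\theta)|. \tag{S.4}
$$

This is Auerbach's argument. Restrict the space to a finite set, take a basis $(g_i)$ of the restriction, and choose points $\theta_j$ of the set maximizing $|\det(g_i(\theta_j))|$. By Cramer's rule, $g(\theta)=\sum_jc_j(\theta)g(\theta_j)$ on this set, with $|c_j|\le1$. Take expectations and let the finite set increase to a dense one.

Now expand $\prod_n(1+zq_n)=\sum_jz^j\mathrm{Sym}_j(q)$ in elementary symmetric polynomials. In case (i), $\mathbb E\,\mathrm{Sym}_j(q)=\mathrm{Sym}_j(\mathbb Eq)\le D$. In case (ii), orthogonality gives $\mathbb E\,\mathrm{Sym}_j(q)^2=\mathrm{Sym}_j(\mathbb Eq^2)\le D^2$. Moreover, $\mathrm{Sym}_j(q)/D$ lies in a fixed space of dimension $\binom{10j+p}p$. By (S.4), the expectation in the lemma is at most

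$$
\sum_{j\ge0}\binom{10j+p}p2^{-j/2}\le\sum_{l\ge0}\binom{l+p}p2^{-l/20}=(1-2^{-1/20})^{-p-1}.\qquad\square
$$

**Lemma 2.** *(a) For countably many independent polynomials as in Lemma 1(i), with $\sum_n\mathbb Eq_n(\theta)<\infty$, there is a remainder $Z$ of order $p$ such that $\sum_n\log\{1+q_n(\theta)\}\le2\sum_n\mathbb Eq_n(\theta)+Z$ for all $\theta$.*

*(b) Let $e_n$ be finitely many independent centered vectors with covariances at most the identity. Let $a=a(\theta)$ be nonrandom, with polynomial entries of degree at most five in $\theta\in\mathbb R^p$. There is a remainder $Z$ of order $p$ such that, for all $\theta$,*

$$
\Phi(a)\le C\|a\|^2+Z,\qquad\Upsilon(a)\le C\Lambda(a)+Z. \tag{S.5}
$$

*(c) For a single random sequence $a$ in which $a_n$ is a function of $(e_t)_{t<n}$, (S.5) holds with a remainder of order one.*

*Proof.* Part (a) follows from Lemma 1(i) with $z=1/2$, the bound $\log(1+x)\le2\log(1+x/2)$, and Fatou's lemma.

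For (b), put $X_n=\langle e_n,a_n\rangle$. Part (a) bounds $\sum\chi(X_n)$. For $z=\pm(1+i)/2$ we have $|1+zX_n|^2=1\pm X_n+X_n^2/2$, so Lemma 1(ii) gives $\sum\log(1\pm X_n+X_n^2/2)\le\|a\|^2+Z$. The bound on $\Phi$ now follows from

$$
\pm\psi(x)\le\log(1\pm x+x^2/2)+C\chi(x).
$$

For $\Upsilon$, apply Lemma 1(i) with $z=1/2$ to $q_n=\alpha_n+X_n^2$, where $\alpha_n=\|a_n\|^2$, and use

$$
\frac{1+q_n/2}{1+\mathbb Eq_n}\ge\frac{1+\alpha_n/2}{1+2\alpha_n}\Big(1+\frac{X_n^2}{2+\alpha_n}\Big)\ge e^{-2\min(\alpha_n,1)}\Big(1+\frac{X_n^2}{1+\alpha_n}\Big)^{1/2}.
$$

For (c), the positive variables $(1\pm X_n+X_n^2/2)e^{-\alpha_n}$, $(1+X_n^2)e^{-\alpha_n}$ and $\{1+X_n^2/(1+\alpha_n)\}e^{-\min(\alpha_n,1)}$ have conditional means at most one given the past. Their products over $n$ therefore have means at most one, and we conclude as in (b). $\square$

The next lemma is a covering bound for polynomial images. Zhang and Kileel (2023) give such bounds with an additional logarithm of the ambient dimension.

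**Lemma 3.** *Let $a$ be a polynomial map of degree at most five from $\mathbb R^p$ to a Euclidean space, and let $R\ge1$. A $1$-separated subset of its image within a ball of radius $R$ has at most $(eR)^{Cp}$ points.*

*Proof.* For such points $a(\theta_1),\dots,a(\theta_l)$ and an integer $q$, put $W_{ij}=\{1-\|a(\theta_i)-a(\theta_j)\|^2/(4R^2)\}^q$. This symmetric matrix has unit diagonal and rank at most $b=\binom{10q+p}p$. Thus

$$
l^2=(\mathrm{tr}\,W)^2\le b\|W\|_{\rm F}^2\le b\big(l+l^2e^{-q/(2R^2)}\big).
$$

For $q=\lceil C_0pR^4\rceil$ with $C_0$ large, $b\le(CC_0R^4)^p\le\frac12e^{q/(2R^2)}$. Hence $l\le2b$. $\square$

Let $f(x)=x/(1+x)$. Consider a matrix $K$ with finitely many rows, countably many block columns $K_{\cdot t}$ of width $N$, and $\|K\|_{\rm F}<\infty$. Define

$$
V(K)=\sum_t\min\{\mathrm{tr}\,G_{tt},1/\nu\},\qquad G=f(K^\top K).
$$

**Lemma 4.** *For each set $J$ of column indices there is a number $\Pi(J)$ such that, for every vector $a$,*

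$$
\mathbb E\exp\Big(-\tfrac12\Big\|a+\sum_{t\in J}K_{\cdot t}\xi_t\Big\|^2\Big)\le\Pi(J).
$$

*If $J$ contains each index independently with probability $1/3$, then $\mathbb E\,\Pi(J)\le3e^{-V(K)/72}$.*

*Proof.* Let $\varphi$ be the characteristic function of $\xi_1$, let $g$ be standard Gaussian, and put $h=K^\top g$. Since $e^{-\|x\|^2/2}=\mathbb Ee^{i\langle g,x\rangle}$, we can take $\Pi(J)=\mathbb E\prod_{t\in J}|\varphi(h_t)|$. Averaging over $J$ gives $\mathbb E\,\Pi(J)\le\mathbb Ee^{-H(h)^2/6}$, where, with $\tilde\xi=\xi_1-\xi_2$,

$$
H(h)^2=\sum_t\{1-|\varphi(h_t)|^2\}=2\sum_t\mathbb E_{\tilde\xi}\sin^2(\langle h_t,\tilde\xi\rangle/2).
$$

The last expression shows that $H$ is $1$-Lipschitz in $\ell_2$.

As $G\preceq K^\top K$, we may write $h=h'+h''$ with independent centered Gaussian summands, where $h'$ has covariance $G\preceq I$. Conditionally on $h''$,

$$
\mathbb EH^2=\sum_t\mathbb E\Big[1-\cos\langle h''_t,\tilde\xi\rangle\,e^{-\tilde\xi^\top G_{tt}\tilde\xi/2}\Big]\ge\frac13\sum_t\mathbb E\min(\tilde\xi^\top G_{tt}\tilde\xi,1)\ge\frac{V(K)}3.
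$$

For the last step, diagonalize $G_{tt}$ and use the concavity of $\min(\cdot,1)$. Then apply $\min(wx,1)\ge\min(w,1/\nu)\min(x,\nu)$ with $w=\mathrm{tr}\,G_{tt}$, and the definition of $\nu$.

Still conditionally on $h''$, Gaussian concentration gives $\mathrm{var}(H)\le1$ and $\mathbb P(H\le\mathbb EH/2)\le e^{-(\mathbb EH)^2/8}$. Therefore $\mathbb Ee^{-H^2/6}\le2e^{-(\mathbb EH)^2/24}\le3e^{-V(K)/72}$. $\square$

### S.2 A uniform bound along the trajectory

This subsection applies to the settings of both Theorems 1 and 2. The cone $\mathcal D=\Theta-\Theta$ is a polynomial image of $\mathbb R^{2d}$ of degree five. For a tensor $\Gamma$ with lag matrices $\Gamma_j$, put

$$
\Gamma[z]=\sum_{j=1}^P\Gamma_jz^j,\qquad \|\Gamma\|_\infty=\max_{|z|=1}\|\Gamma[z]\|_{\rm op},\qquad
K_\Gamma(z)=\Gamma[z]\mathcal A(z)^{-1}\Sigma_\varepsilon^{1/2}=\sum_{j\ge1}K_jz^j,
$$

and $K_j=0$ for $j\le0$. Then

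$$
v(\Gamma):=(\Gamma_{(1)}x_n)_{n\in[T]}=K(\Gamma)\xi=\sum_tc_t(\Gamma),\qquad c_t(\Gamma)=K(\Gamma)_{\cdot t}\,\xi_t .
$$

Here $K(\Gamma)=(K_{n-t})$ has block rows $n\in[T]$. Its block columns are $t\le T$ in Theorem 1 and $t\in[T]$ in Theorem 2. All these objects are linear in $\Gamma$, and the series converges absolutely almost surely. For $F\subset[T]$, a subscript $F$ means that the block rows outside $F$ are set to zero.

Fix $\beta\ge1$ and put $m=k+d\log\beta$. Call $\Gamma\in\mathcal D$ *admissible* if

$$
\|K(\Gamma)\|_{\rm F}^2\le\beta^2k\qquad\text{and}\qquad\Lambda(v(\Gamma))\le4k.
$$

**Proposition 1.** *Let $d\le k\le T/8$. With probability at least $1-e^{-k}$, the following hold for every admissible $\Gamma$, with $v=v(\Gamma)$.*

*(i) $\mathrm{TS}_k\big((\langle\varepsilon_n,v_n\rangle/\max\{1,\|v_n\|\})_n\big)\le\sigma ke^{Cm/k}$.*

*(ii) There are $\Gamma_0\in\mathcal D$ and $F\subset[T]$ with $\|K(\Gamma-\Gamma_0)\|_{\rm F}^2\le k$, $|F|\ge T/4$ and $V(K_F(\Gamma_0))\le Cm$.*

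*Proof.* **Step 1: decoupling.** Let $\eta_t$ be i.i.d. uniform on $\{-1,0,1\}$, and let $F$ be a uniformly random subset of $[T]$, with $\eta$, $F$ and $\xi$ independent. Define

$$
J=\{t:\eta_t=-1\},\qquad\zeta(\Gamma)=\sum_t\eta_tc_t(\Gamma),\qquad a(\Gamma)=v(\Gamma)+\zeta(\Gamma).
$$

Let $\mathscr F$ be generated by $\eta$, $F$ and $(\xi_t)_{t\notin J}$. Then $a(\Gamma)=\sum_t(1+\eta_t)c_t(\Gamma)$ is $\mathscr F$-measurable. Given $\mathscr F$, the $\xi_t$ with $t\in J$ are i.i.d. with their original law. Below, $\Phi$ and $\Upsilon$ are formed with $e_n=\varepsilon_n/\sigma$, and their sums run over $n\in J\cap[T]$.

By Lemma 2(b), applied conditionally on $\mathscr F$, there is a remainder $Z$ of order $m$ such that, for all $\Gamma,\Gamma_1\in\mathcal D$,

$$
\Phi(a_F(\Gamma-\Gamma_1))\le C\|a_F(\Gamma-\Gamma_1)\|^2+Z,\qquad
\Upsilon(a(\Gamma)/\beta)\le C\Lambda(a(\Gamma)/\beta)+Z. \tag{S.6}
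$$

**Step 2: two nets.** By Lemma 3, the set $\{\Gamma\in\mathcal D:\|K(\Gamma)\|_{\rm F}^2\le\beta^2k\}$ contains a nonrandom $\sqrt k$-net $\mathcal N_0$ for the distance $\|K(\cdot)\|_{\rm F}$, with $|\mathcal N_0|\le e^{Cm}$.

Next, select $\mathcal N_1$ greedily from a fixed countable dense subset of $\mathcal D$, so that the vectors $a_F(\Gamma_1)$, $\Gamma_1\in\mathcal N_1$, are $\sqrt k/2$-separated and form a $\sqrt k$-net of $a_F(\mathcal D)$. This selection is $\mathscr F$-measurable. By Lemma 3 and $k\ge d$,

$$
\sum_{\Gamma_1\in\mathcal N_1}e^{-\|a_F(\Gamma_1)\|^2/\beta^2}\le\sum_{l\ge1}(2e\beta\sqrt l)^{Cd}e^{-(l-1)k}\le e^{Cm}. \tag{S.7}
$$

To each $(\Gamma_0,\Gamma_1)\in\mathcal N_0\times\mathcal N_1$ attach

$$
w=a_F(\Gamma_1)-\zeta_F(\Gamma_0).
$$

This is an $\mathscr F$-measurable vector plus $\sum_{t\in J}K_F(\Gamma_0)_{\cdot t}\xi_t$. Given $\mathscr F$, its block $w_n$ depends only on the $\xi_t$ with $t\in J$ and $t<n$. Thus Lemmas 2(c) and 4 both apply conditionally. The bound $\Pi$ in Lemma 4 depends on $(J,F,\Gamma_0)$ but not on $\Gamma_1$. Summing with the weights in (S.7), and then averaging over $J$, gives

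$$
\mathbb E\sum_{\Gamma_0,\Gamma_1}\exp\Big\{\frac{V(K_F(\Gamma_0))}{72}-\frac{\|w\|^2}2-\frac{\|a_F(\Gamma_1)\|^2}{\beta^2}\Big\}\le e^{Cm}.
$$

The exponential moments from Lemma 2(c) are summed with the same weights. We may therefore enlarge the remainder $Z$ so that, for all pairs, with $Z_1=Z+C\|a_F(\Gamma_1)\|^2/\beta^2$,

$$
\Phi(w)\le C\|w\|^2+Z_1,\qquad\Upsilon(w)\le C\Lambda(w)+Z_1,\qquad V(K_F(\Gamma_0))\le C\|w\|^2+Z_1. \tag{S.8}
$$

**Step 3: the good event.** For $\Gamma,\Gamma_0\in\mathcal D$, put $q_t=\|c_t(\Gamma)\|^2/\beta^2+\|c_t(\Gamma-\Gamma_0)\|^2$. By Lemma 2(a) and Markov's inequality, with probability at least $1-e^{-k}$ the sequence $\xi$ satisfies

$$
\log\mathbb E_{\eta,F}\,e^{Z/C}\le Cm \tag{S.9}
$$

and, for all $\Gamma,\Gamma_0\in\mathcal D$,

$$
\sum_t\log(1+q_t)\le2\|K(\Gamma)\|_{\rm F}^2/\beta^2+2\|K(\Gamma-\Gamma_0)\|_{\rm F}^2+Ck. \tag{S.10}
$$

From now on, fix such a $\xi$, an admissible $\Gamma$, and a nearest point $\Gamma_0\in\mathcal N_0$. Only $(\eta,F)$ remains random.

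The right side of (S.10) is at most $Ck$. Hence, for a large absolute constant $C'$, the set $I=\{t:q_t>C'\}$ satisfies

$$
|I|\le k/2,\qquad\sum_{t\notin I}q_t\le Ck. \tag{S.11}
$$

**Step 4: conditioning the partition.** For $h\in\{1,\beta\}$, let $D_h=\{n:\|v_n\|>h\}$, so that $|D_h|\le4k$. Let $\mathbb E_h$ denote expectation over $(\eta,F)$ given that $\eta_t=0$ for all $t\in I$ and $F\cap D_h=\emptyset$. This event has probability at least $3^{-k/2}2^{-4k}$. By (S.9) and Jensen's inequality, $\mathbb E_hZ\le Cm$.

Let $\Gamma_1$ be the first point of $\mathcal N_1$ for which $r=a_F(\Gamma-\Gamma_1)$ satisfies $\|r\|^2\le k$, and let $w$ be attached to $(\Gamma_0,\Gamma_1)$. With $\zeta'=\zeta(\Gamma-\Gamma_0)$, we have

$$
w+r=v_F+\zeta'_F. \tag{S.12}
$$

Under $\mathbb E_h$, the $\eta_t$ with $t\notin I$ remain independent and symmetric. So (S.11) gives $\mathbb E_h\{\|\zeta(\Gamma)\|^2/\beta^2+\|\zeta'\|^2\}\le Ck$. Also $\|v_F\|^2\le h^2\Lambda(v)\le4h^2k$. Consequently,

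$$
\mathbb E_hZ_1\le Cm,\qquad
\mathbb E_h\big\{\|w-v_F\|^2+\Lambda(w)+\Lambda(a(\Gamma)/\beta)\big\}\le Ck,\qquad
\mathbb E_1\|w\|^2\le Ck. \tag{S.13}
$$

By (S.8) and (S.13), $\mathbb E_1V(K_F(\Gamma_0))\le Cm$. Under $\mathbb E_1$, we have $|F|\ge(T-4k)/2\ge T/4$ with probability at least $1/2$. Markov's inequality now proves (ii).

**Step 5: removing the randomization.** Under $\mathbb E_h$, the event $\{n\in J\cap F\}$ is impossible for $n\in I\cup D_h$. For every other $n\in[T]$ it has probability $1/6$. It is also independent of the symmetric vector $\zeta'_n$, which involves only the $\eta_t$ with $t<n$. By (S.12), (S.2) and (S.1), followed by (S.6), (S.8) and (S.13),

$$
\Big|\sum_{n\notin I\cup D_1}\psi(\langle e_n,v_n\rangle)\Big|\le C\,\mathbb E_1\Phi(w+r)\le C\,\mathbb E_1\{\Phi(w)+\Phi(r)\}\le Cm.
$$

Using (S.3) in place of (S.1), we get

$$
\sum_{n\notin I\cup D_\beta}\log\Big(1+\frac{\langle e_n,v_n\rangle^2}{1+\|v_n\|^2}\Big)\le C\,\mathbb E_\beta\{\Upsilon(w)+\|w-v_F\|^2+\Phi(r)\}\le Cm.
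$$

Likewise, for $n\notin I$, the event $\{n\in J\}$ has probability $1/3$ and is independent of the symmetric vector $\zeta(\Gamma)_n$. Apply (S.2), and then (S.3) with $(v_n/\beta,\,a(\Gamma)_n/\beta,\,0)$ in place of $(v,w,r)$, to get

$$
\sum_{n\notin I}\log\Big(1+\frac{\langle e_n,v_n\rangle^2}{\beta^2+\|v_n\|^2}\Big)\le C\,\mathbb E_\beta\{\Upsilon(a(\Gamma)/\beta)+\|\zeta(\Gamma)\|^2/\beta^2\}\le Cm.
$$

Let $Y_n=\langle e_n,v_n\rangle/\max\{1,\|v_n\|\}$. Since $|I\cup D_1|\le5k$, the first of these three displays gives $|\sum_n\psi(Y_n)|\le Cm$. The second, used off $D_\beta$, and the third, used on $D_\beta$, give $\sum_{n\notin I}\chi(Y_n)\le Cm$.

It follows that at most $Cm$ of the $|Y_n|$ exceed one. Since $|I|\le k/2$, at most $k$ of them exceed $b=e^{C''m/k}$, for a large absolute $C''$. Every term retained by $\mathrm{TS}_k$ therefore lies in $[-b,b]$, and

$$
\mathrm{TS}_k(Y)\le\Big|\sum_n\psi(Y_n)\Big|+2k+b\,\#\{n:|Y_n|>1\}\le Cbm\le ke^{Cm/k}.
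$$

This proves (i). $\square$

We record how (i) decides a comparison. Since $\Lambda(v)=\min_I\{|I|+\sum_{n\notin I}\|v_n\|^2\}$, we have $\Lambda(v(\Delta/\tau))\le4k$ for every positive $\tau\ge s(\Delta)$, with equality if $\tau=s(\Delta)$.

**Lemma 5.** *Suppose $m\le Ck$, and work on the event of Proposition 1. There is an absolute constant $C_*$ with the following property. If $\mathcal B\in\Theta$, $\Delta=\mathcal B-\mathcal A$, $s=s(\Delta)>C_*\sigma$ and $\Delta/s$ is admissible, then $\mathcal A$ beats $\mathcal B$.*

*Proof.* With $v=v(\Delta/s)$,

$$
\frac{\ell_n(\mathcal A)-\ell_n(\mathcal B)}{\max\{1,\|v_n\|\}}\le\frac{2s\langle\varepsilon_n,v_n\rangle}{\max\{1,\|v_n\|\}}-s^2\min(\|v_n\|^2,1).
$$

The function $\mathrm{TS}_k$ is continuous and piecewise linear, and on each piece it is the sum of $T-2k$ coordinates. Hence it is monotone, and $\mathrm{TS}_k(a-s^2b)\le\mathrm{TS}_k(a)-s^2(\sum_nb_n-2k)$ for $b\in[0,1]^T$. Since $\Lambda(v)=4k$, the trimmed sum of the left side is at most $Cs\sigma k-2s^2k<0$. $\square$

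### S.3 Proofs of Theorem 1 and Corollary 1

**Step 1: admissible tensors are small.** By stationarity, $\|K(\Gamma)\|_{\rm F}^2=T\mathcal R(\Gamma)$. Define

$$
\bar{\mathcal R}(\Gamma)=\frac1{2\pi}\int_0^{2\pi}\mathrm{tr}\,f\big(K_\Gamma(e^{i\omega})K_\Gamma(e^{i\omega})^*\big)\,d\omega .
$$

On the unit circle, $\kappa_L\Gamma[z]\Gamma[z]^*\preceq K_\Gamma(z)K_\Gamma(z)^*\preceq\kappa_U\|\Gamma\|_\infty^2I$. By Parseval's identity,

$$
\bar{\mathcal R}(\Gamma)\ge\frac{\mathcal R(\Gamma)}{1+\kappa_U\|\Gamma\|_\infty^2},\qquad
\bar{\mathcal R}(\Gamma)\ge\frac{\kappa_L\|\Gamma\|_{\rm F}^2}{1+\kappa_L\|\Gamma\|_\infty^2}. \tag{S.14}
$$

We claim that $V(K_F(\Gamma))\ge|F|\min\{\bar{\mathcal R}(\Gamma),1/\nu\}$ for all $\Gamma$ and $F$. Let $\mathbb K=(K_{n-t})_{n,t\in\mathbb Z}$. The diagonal blocks of both $f(\mathbb K^\top\mathbb K)$ and $f(\mathbb K\mathbb K^\top)$ have trace $\bar{\mathcal R}(\Gamma)$. Put $G=f(K_F^\top K_F)$. Since $K_F^\top K_F\preceq\mathbb K^\top\mathbb K$ and $f(X)=I-(I+X)^{-1}$ is operator monotone,

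$$
\mathrm{tr}\,G_{tt}\le\bar{\mathcal R}(\Gamma)\quad\text{for every }t.
$$

The Schur complement inequality $\{(I+X)_{FF}\}^{-1}\preceq\{(I+X)^{-1}\}_{FF}$, with $X=\mathbb K\mathbb K^\top$, gives

$$
\mathrm{tr}\,G=\mathrm{tr}\,f(K_FK_F^\top)\ge|F|\,\bar{\mathcal R}(\Gamma).
$$

These two bounds imply the claim.

The vector of singular values of a matrix is $1$-Lipschitz in the Frobenius norm, by Mirsky's inequality, and $x/\sqrt{1+x^2}$ is $1$-Lipschitz. Thus any two matrices of the same size satisfy

$$
\mathrm{tr}\,f(XX^*)\le2\,\mathrm{tr}\,f(X_0X_0^*)+2\|X-X_0\|_{\rm F}^2. \tag{S.15}
$$

If $T\gtrsim\nu m$, the claim and Proposition 1(ii) give $T\bar{\mathcal R}(\Gamma_0)\le Cm$. By (S.15), there is then an absolute $C_1$ such that

$$
T\bar{\mathcal R}(\Gamma)\le C_1m\quad\text{for every admissible }\Gamma. \tag{S.16}
$$

Now take $\beta=\beta_0e^{k/(2d)}$, where the absolute constant $\beta_0\ge1$ satisfies $\beta_0^2\ge2C_1(2+\log\beta_0)$. Then $m\le(2+\log\beta_0)k$ and $\beta^2k\ge2C_1m$. In particular, $T\gtrsim\nu k$ suffices for (S.16).

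Call $T\gtrsim P\gamma_kk$ the *large-sample case*. In that case, $\|\Gamma\|_\infty^2\le P\|\Gamma\|_{\rm F}^2$ together with (S.14) and (S.16) gives

$$
T\kappa_L\|\Gamma\|_{\rm F}^2\le2C_1m\quad\text{for every admissible }\Gamma. \tag{S.17}
$$

**Step 2: rescaling.** We show that every $\Delta\in\mathcal D$ satisfies

$$
T\mathcal R(\Delta)\le\max\{\beta^2k\,s(\Delta)^2,\ 2C_1m\kappa_U\|\Delta\|_\infty^2\}, \tag{S.18}
$$

and that the second entry can be dropped in the large-sample case.

Suppose that $\tau=\{T\mathcal R(\Delta)/(\beta^2k)\}^{1/2}$ exceeds $s(\Delta)$. Then $\Gamma=\Delta/\tau$ is admissible and $T\mathcal R(\Gamma)=\beta^2k$. By (S.14), (S.16) and $\beta^2k\ge2C_1m$,

$$
\beta^2k\le2C_1m\kappa_U\|\Gamma\|_\infty^2 .
$$

Multiplying by $\tau^2$ proves (S.18). In the large-sample case, the same display and (S.17) give $T\le CPk(\kappa_U/\kappa_L)e^{-k/d}$, which is a contradiction.

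**Step 3: the tournament.** For $\mu>0$, put $s_\mu^2=C_2(\sigma^2+\mu\kappa_Ue^{-k/d})$ with $C_2$ large. In the large-sample case, put $s_\mu^2=C_2\sigma^2$ instead.

Let $\mathcal A,\mathcal B\in\Theta_\mu$ and $\Delta=\mathcal B-\mathcal A$, so that $\|\Delta\|_\infty^2\le4\mu$. By Step 2, $\Delta/\max\{s(\Delta),s_\mu\}$ is admissible. If $s(\Delta)>s_\mu$, then $\mathcal A$ beats $\mathcal B$ by Lemma 5. If $s(\Delta)\le s_\mu$, then (S.14) and (S.16), applied to $\Delta/s_\mu$, and the definition of $s(\Delta)$ give

$$
\kappa_L\|\Delta\|_{\rm F}^2\le C(s_\mu^2+\mu\kappa_L)\frac kT,\qquad
\mathcal R(\Delta)\le C(s_\mu^2+\mu\kappa_U)\frac kT,\qquad
\mathcal P_k(\Delta)\le4s_\mu^2\frac kT. \tag{S.19}
$$

In the large-sample case, (S.17) removes $\mu\kappa_L$ from the first bound.

Take $\mu=M$. A tensor that beats $\mathcal A$ is not beaten by it, so $\mathrm{rad}(\widehat{\mathcal A})\le\mathrm{rad}(\mathcal A)\le s_M$. If $s(\widehat\Delta)>s_M$, then $\mathcal A$ would beat $\widehat{\mathcal A}$, forcing $\mathrm{rad}(\widehat{\mathcal A})>s_M$. Hence $s(\widehat\Delta)\le s_M$. Theorem 1 follows from (S.19) and $\sigma^2\le\mu_{\max}(\mathcal A)\kappa_U$. $\square$

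*Proof of Corollary 1.* Let $\rho=\kappa_U/\kappa_L\ge1$. The average of $\mathcal A(z)^{-1}\{\mathcal A(z)^{-1}\}^*$ over the unit circle is at least $I$. Hence $\mu_{\min}(\mathcal A)\le1$ and $\mu_{\max}(\mathcal A)\le\rho$.

The event used above does not depend on $\mu$. On it, by (S.19), every $\mathcal B\in\Theta$ not beaten by $\mathcal A$ satisfies

$$
\|\mathcal B-\mathcal A\|_{\rm F}^2\le C\rho\max\{\mu_{\max}(\mathcal A),\mu_{\max}(\mathcal B)\}\,k/T. \tag{S.20}
$$

Thus $\mathrm{crit}(\widetilde{\mathcal A})\le\mathrm{crit}(\mathcal A)\le C\rho$. This gives $\mu_{\max}(\widetilde{\mathcal A})\le C\rho$. It also shows that (S.20) holds for $\mathcal B=\widetilde{\mathcal A}$ even if $\mathcal A$ beats $\widetilde{\mathcal A}$. The result follows. $\square$

### S.4 Proof of Theorem 2

Here $\kappa_T\ge\sigma^2$ and $M\ge1$, so $k\ge d\ge2N$. Take $\beta=e^{k/d}$, so that $m=2k$. For $\mathcal B\in\Theta_M$ and $\Delta=\mathcal B-\mathcal A$,

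$$
\|K(\Delta)\|_{\rm F}^2\le T\kappa_T\|\Delta\|_{\rm F}^2\le4T\kappa_TNM\le\sigma^2\beta^2k.
$$

Thus $\Delta/\tau$ is admissible for all $\tau\ge\max\{s(\Delta),\sigma\}$. By Lemma 5 and the tournament argument above, $s(\widehat\Delta)\le s_0=C\sigma$ on the event of Proposition 1. This proves the bound on $\mathcal P_k$, and it makes $\Gamma=\widehat\Delta/s_0$ admissible.

Take $\Gamma_0$ and $F$ from Proposition 1(ii). The common kernel of the lag matrices of $\mathcal A$ and $\Gamma_0$ has codimension at most $3r_2$, and $\Gamma_0[z]\mathcal A(z)^{-1}$ vanishes on it. Every block column of $K(\Gamma_0)$ therefore has rank at most $3r_2$.

The matrix $G=f(K_F(\Gamma_0)^\top K_F(\Gamma_0))$ is dominated both by $I$ and by $K_F(\Gamma_0)^\top K_F(\Gamma_0)$. Hence $\mathrm{tr}\,G_{tt}\le3r_2$, and so $\mathrm{tr}\,G\le3r_2\nu\,V(K_F(\Gamma_0))$. By (S.15),

$$
\mathrm{tr}\,f\big(K_F(\Gamma)K_F(\Gamma)^\top\big)\le C\nu r_2k.
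$$

Let $L=(\Gamma_{n-t})_{n,t\in[T]}$, with $\Gamma_j=0$ for $j\notin[P]$. The linear map from $(y_1,\dots,y_T)$ to $(\varepsilon_1,\dots,\varepsilon_T)$ has squared norm at most $\mu_{\max}(\mathcal A)$. The covariance of $(y_1,\dots,y_T)$ is therefore at least $\kappa_LI$, and $K_F(\Gamma)K_F(\Gamma)^\top\succeq\kappa_LL_FL_F^\top$. Moreover, $\|L_F\|_{\rm op}\le\|\Gamma\|_\infty$ and $\|L_F\|_{\rm F}^2\ge(|F|-P)\|\Gamma\|_{\rm F}^2\ge T\|\Gamma\|_{\rm F}^2/8$. It follows that

$$
T\kappa_L\|\Gamma\|_{\rm F}^2\le C\nu r_2k\,(1+\kappa_L\|\Gamma\|_\infty^2).
$$

Multiply by $s_0^2$ and use $\|\widehat\Delta\|_\infty^2\le4M$. $\square$

### S.5 Proof of Theorem 3

(a) Let $\varepsilon_n=R_ng_n$, where $g_n\sim N(0,I_N)$ and, independently, $R_n=\sqrt T/2$ with probability $1/T$ and $R_n=1$ otherwise. Then $\Sigma_\varepsilon=(5/4-1/T)I_N$. On $\{R_1=R_2=1\}$, each unit projection of $\xi_1-\xi_2$ is Gaussian with variance at least $8/5$. Hence $\nu\le C$.

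With probability $(1-1/T)^T\ge1/4$, exactly one of $R_0,\dots,R_T$ is large and its index $t$ is positive. Condition on such a configuration, and put

$$
W=\sum_{n=1}^T\varepsilon_n\varepsilon_{n-1}^\top,\qquad u=\frac{g_t}{\|g_t\|},\qquad w=\frac{g_{t-1}}{\|g_{t-1}\|},\qquad B=\sum_{n=1}^T\langle w,\varepsilon_{n-1}\rangle^2 .
$$

The term $n=t$ of $u^\top Ww$ equals $\sqrt T\|g_t\|\|g_{t-1}\|/2$. The other terms are centered and uncorrelated, with total variance at most $2T$. Also $\mathbb EB\le3T$ and $\mathbb E\|W\|_{\rm F}^2\le2TN^2$. For $N\ge C$, Chebyshev's and Markov's inequalities give, with conditional probability at least $1/2$,

$$
u^\top Ww\ge N\sqrt T/4,\qquad B\le30T,\qquad\|W\|_{\rm F}\le5N\sqrt T.
$$

Take $\alpha=N/(120\sqrt T)$. Relative to the zero matrix, the rank-one matrix $\alpha uw^\top$ lowers the residual sum of squares by $2\alpha u^\top Ww-\alpha^2B\ge N^2/480$. OLS lowers it by at least as much, and by at most $2\|W\|_{\rm F}\|\widehat{\mathcal A}_{\rm OLS}\|_{\rm F}$. Therefore $\|\widehat{\mathcal A}_{\rm OLS}\|_{\rm F}\ge N/(4800\sqrt T)$.

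(b) Take a Tucker decomposition of a tensor with the exact ranks, and vary one of its five components while fixing the others. This gives five linear subspaces of $\Theta$ whose dimensions sum to $d$. One of them has dimension $l\ge d/5$.

Let $\delta^2=c_0d/T$ with $c_0\le1/4$. The ball of radius $\delta$ in this subspace contains $4^l$ points that are $\delta/4$-separated. Each satisfies $\|\mathcal A\|_\infty\le\sqrt P\delta\le1/2$, so it is stable with $\kappa_U/\kappa_L\le9$.

At each of these points, the covariance $\Omega$ of the $T+P$ observations has eigenvalues in $[4/9,4]$. By Parseval's identity, $\|\Omega-I\|_{\rm F}^2\le C(T+P)\delta^2$. The Kullback–Leibler divergence from the model $\mathcal A=0$ is thus at most $Cc_0d$. By Fano's inequality, any estimator has error at least $\delta/8$ at one of these points with probability at least $1-(Cc_0d+\log2)/(l\log4)$. This is at least $1/4$ for small $c_0$. $\square$

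## References

Alon, N. (2009). Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing 18*, 3–15.

Barvinok, A. (2002). Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Foundations of Computational Mathematics 2*, 393–412.

Basu, S. and G. Michailidis (2015). Regularized estimation in sparse high-dimensional time series models. *The Annals of Statistics 43*, 1535–1567.

Birgé, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 42*, 273–325.

Bourgain, J. and L. Tzafriri (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics 57*, 137–224.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 48*, 1148–1185.

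Catoni, O. and I. Giulini (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

Chen, X., C. Kümmerle, and J. Zhao (2026). Robust tensor autoregression with heavy-tailed losses. arXiv:2612.19659.

Corsi, F. (2009). A simple approximate long-memory model of realized volatility. *Journal of Financial Econometrics 7*, 174–196.

Cubadda, G., B. Guardabascio, and A. Hecq (2017). A vector heterogeneous autoregressive index model for realized volatility measures. *International Journal of Forecasting 33*, 337–344.

Esseen, C. G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete 5*, 210–216.

Kanakeri, V. and A. Mitra (2025). Boosting-enabled robust system identification of partially observed LTI systems under heavy-tailed noise. arXiv:2504.18444.

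Lugosi, G. and S. Mendelson (2020). Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society 22*, 925–965.

Lugosi, G. and S. Mendelson (2021). Robust multivariate mean estimation: The optimality of trimmed mean. *The Annals of Statistics 49*, 393–410.

Oliveira, R. I. and L. Resende (2023). Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710.

Rónyai, L., L. Babai, and M. K. Ganapathy (2001). On the number of zero-patterns of a sequence of polynomials. *Journal of the American Mathematical Society 14*, 717–735.

Simchowitz, M., H. Mania, S. Tu, M. I. Jordan, and B. Recht (2018). Learning without mixing: Towards a sharp analysis of linear system identification. *Conference on Learning Theory*. arXiv:1802.08334.

Wang, D. and R. S. Tsay (2023). Rate-optimal robust estimation of high-dimensional vector autoregressive models. *The Annals of Statistics 51*, 846–877.

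Wang, D., Y. Zheng, H. Lian, and G. Li (2022). High-dimensional vector autoregressive time series modeling via tensor decomposition. *Journal of the American Statistical Association 117*, 1338–1356.

Yang, X. and S. Shin (2026). Learning linear systems under heavy-tailed noise: A non-asymptotic analysis from a single trajectory. arXiv:2610.00637.

Yuan, H., K. Lu, G. Li, A. T. K. Wan, and Y. Zhou (in press). Heterogeneous autoregressive modeling with flexible cascade structures. *Statistica Sinica*. doi:10.5705/ss.202024.0308.

Yüksel, O. K., M. Even, and N. Flammarion (2025). Long-context linear system identification. *International Conference on Learning Representations*. arXiv:2410.05690.

Zhang, Y. and J. Kileel (2023). Covering number of real algebraic varieties and beyond: Improved bounds and applications. arXiv:2311.05116.

Ziemann, I., S. Tu, G. J. Pappas, and N. Matni (2024). Sharp rates in dependent learning theory: Avoiding sample size deflation for the square loss. arXiv:2402.05928.
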